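# An extragradient-type method for nonmonotone quasi-equilibrium problems with a moving Minty point

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper deals with quasi-equilibrium problems in $\mathbb R^n$. The bifunction is continuous and convex in its second argument, and the constraint mapping $K$ is lower semicontinuous, with closed convex values and $I-K$ demiclosed at zero. The convergence theorem of Van, Strodiot, Nguyen and Vuong requires in addition that $K$ be $\star$-nonexpansive and that one of its fixed points solve the Minty problem on the whole domain. We replace both requirements by a weaker one: a penalized Minty inequality holds when the Minty point is allowed to move along some unknown contraction. Under this condition we construct an algorithm, with finite dimensional convex subproblems, whose whole sequence converges to a solution. The fixed point set may be nonconvex and the moving constraint may be active. On a compact domain, and with a known penalty constant, a strictly nonexpansive map can replace the contraction. For affine contractions and Lipschitz data on a compact domain, with known constants, a second method finds an $\varepsilon$-solution in a number of iterations polynomial in $n$ and $\log(1/\varepsilon)$.

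**Keywords:** Quasi-equilibrium problem; Nonmonotone bifunction; Minty condition; Extragradient-type method; Convergence

## 1 Introduction

The purpose of this paper is to enlarge the class of nonmonotone quasi-equilibrium problems for which one can generate a sequence converging to a solution. Given a closed convex set $X\subseteq\mathbb R^n$, a bifunction $f$ and a multivalued mapping $K$, the problem is to find $x^*\in K(x^*)$ with $f(x^*,y)\ge0$ for every $y\in K(x^*)$. Quasi-variational inequalities are the case $f(x,y)=\langle F(x),y-x\rangle$.

When the constraint set is fixed, monotonicity can be replaced by the existence of a Minty point, that is, a point $x^*$ with $f(x,x^*)\le0$ for all $x\in X$. Convergent projection methods under this condition are given in [2, 3, 4, 5]. For Lipschitz variational inequalities, Anagnostides, Farina, Sandholm and Zhang [6] obtained a polynomial-time method, and the condition has been relaxed to the weak Minty condition [7, 8].

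For moving constraints there are two main lines of work. In the first, Van, Strodiot, Nguyen and Vuong [1, Theorem 3.11] allow a nonmonotone $f$, but assume that $x\mapsto P_{K(x)}x$ is nonexpansive and that some fixed point of $K$ is a Minty point. Djafari Rouhani and Mohebbi [9] work in Banach spaces under hypotheses of the same type, with a quasi-nonexpansive $K$. Such hypotheses force the fixed point set to be convex. They also force one solution to solve the equilibrium problem on all of $X$, so that the moving constraint is superfluous at that solution.

The second line allows active constraints but relies on monotonicity. It includes the contraction arguments of Noor and Oettli [10] and of Nesterov and Scrimali [11], the monotone pairs of [12], and the recent decoupling method [13], which uses monotonicity-related conditions.

Our starting point is that, when the constraint moves, the Minty point should be allowed to move too. We replace $x^*$ by a map $\Phi:X\to X$ such that $f(x,\Phi(x))\le0$ at the fixed points of $K$, with penalized inequalities elsewhere. Only the existence of $\Phi$ is assumed, and it is never evaluated. Under the continuity and convexity conditions (B1)–(B3) below, we prove the following.

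- If $\Phi$ is a contraction, the whole sequence generated by Algorithm 1 converges to a solution, and no constant of the problem has to be known (Theorem 3.5). The hypotheses of [1] give a constant $\Phi$. The theorem also covers contractive quasi-variational inequalities, and unconstrained weak Minty problems with an $L$-Lipschitz operator and parameter below $1/L$ (Proposition 2.5).
- If $X$ is compact and the penalty constant is known, it suffices that $\Phi$ strictly decrease distances (Theorem 3.6). Without strictness the condition holds for every problem.
- If $\Phi$ is an affine contraction, $X$ is compact, the data are Lipschitz and the constants are known, an $\varepsilon$-solution is found in a number of iterations of order $n^4$ times a logarithmic factor (Theorem 4.1). At the level of iteration counts, this extends the logarithmic accuracy dependence of [6] to moving constraints and moving Minty points.

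The strategy is to fit a contraction to the inequalities collected so far, to take its fixed point as the iterate, and to perform the extragradient step along a curve defined by the fitted map. Learning a map and playing its fixed point is an idea from regret minimization [14]. It was combined with the ellipsoid method over affine maps in [15, 16], where the output is a probability distribution rather than a solution point. The use of nested projections is borrowed from shrinking projection methods such as [3].

Section 2 introduces the assumption and compares it with earlier ones. Section 3 contains the algorithm and its convergence. The complexity bound and an example are given in Section 4.

## 2 Preliminaries and useful lemmas

Throughout, $X\subseteq\mathbb R^n$ is nonempty, closed and convex, and $f:X\times X\to\mathbb R$. For each $x\in X$, the set $K(x)\subseteq X$ is nonempty, closed and convex. We study

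$$QE(f,K)\qquad\text{find }x^*\in K(x^*)\text{ such that }f(x^*,y)\ge0\text{ for all }y\in K(x^*).$$

We write $Fix(K)=\{x\in X\mid x\in K(x)\}$. The symbols $P_C$, $d(\cdot,C)$ and $B(a,R)$ denote projection, distance and closed ball. Put

$$Tx=P_{K(x)}x,\qquad \rho(x)=\|x-Tx\|,\qquad e(x)=\frac{x-Tx}{\rho(x)},$$

with $e(x)=0$ when $\rho(x)=0$. For $\lambda\ge0$ and $x\in X$, let

$$H_\lambda(x)=\{p\in X\mid \langle e(x),p-x\rangle\le0,\ \ f(x,p)+\lambda\langle e(x),p-x\rangle\le0\}.$$

We call $\Phi:X\to X$ a *moving Minty point* if, for every bounded set $D\subseteq X$, there is $\lambda\ge0$ such that

$$\Phi(x)\in H_\lambda(x)\quad\text{for all }x\in D.\tag{1}$$

At a fixed point of $K$, condition (1) only says that $f(x,\Phi(x))\le0$. At other points, $f(x,\Phi(x))$ may be positive, provided that $\Phi(x)-x$ has a large enough component towards $K(x)$.

**Assumption (B)**

(B1) $f$ is continuous on $X\times X$, and for all $x\in X$, $f(x,x)=0$ and $f(x,\cdot)$ is convex.

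(B2) $K$ is lower semicontinuous: if $x^k\to x$ in $X$ and $y\in K(x)$, then $d(y,K(x^k))\to0$.

(B3) $I-K$ is demiclosed at zero: if $x^k\to x$ in $X$ and $\rho(x^k)\to0$, then $x\in K(x)$.

(B4) There is a moving Minty point $\Phi$ which is a contraction, that is, $q_*$-Lipschitz for some $q_*<1$.

Under (B1), the set $H_\lambda(x)$ is closed and convex, contains $x$, and increases with $\lambda$.

For comparison, Assumption (A) of [1] contains (B1) and (B2). It also requires that the values of $K$ be bounded, that $T$ be nonexpansive (this is $\star$-nonexpansiveness of $K$), and that

$$S_*=\{x^*\in Fix(K)\mid f(x,x^*)\le0\text{ for all }x\in X\}\ne\emptyset.$$

**Lemma 2.1** *For all $z\in X$ and $y\in\mathbb R^n$,*

$$\langle e(z),y-z\rangle\le d(y,K(z))-\rho(z).$$

*Proof.* We have $\langle e(z),w-Tz\rangle\le0$ for $w\in K(z)$, and $\|e(z)\|\le1$. Hence $\langle e(z),y-Tz\rangle\le d(y,K(z))$. Add the identity $\langle e(z),Tz-z\rangle=-\rho(z)$. ∎

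**Lemma 2.2** *Assume (B1). For every bounded $D\subseteq X$ there is $M$ such that $f(x,y)\ge-M(1+\|y-x\|)$ for all $x\in D$ and $y\in X$.*

*Proof.* Let $M$ bound $|f(x,y)|$ for $x\in\overline D$ and $y\in X\cap B(x,1)$. If $t=\|y-x\|>1$, convexity gives $f(x,y)\ge t f(x,x+(y-x)/t)\ge-Mt$. ∎

**Lemma 2.3** *Let $q\in[0,1]$, and let $v_i,p_i\in\mathbb R^n$ satisfy $\|p_i-p_l\|\le q\|v_i-v_l\|$ for $1\le i,l\le N$. For every $y\in\mathbb R^n$ and $s\in[0,1)$, the set of points $u\in\operatorname{conv}\{p_1,\dots,p_N\}$ such that*

$$\|u-p_i\|\le q\,\|(1-s)u+sy-v_i\|\qquad(1\le i\le N)$$

*is nonempty and convex.*

*Proof.* Kirszbraun's theorem [17] states that a $q$-Lipschitz map from a subset of $\mathbb R^n$ to $\mathbb R^n$ has a $q$-Lipschitz extension to $\mathbb R^n$. Extend the map $v_i\mapsto p_i$ and compose with the projection onto $\operatorname{conv}\{p_i\}$. Call the result $E$. By Brouwer's theorem, $u\mapsto E((1-s)u+sy)$ has a fixed point in $\operatorname{conv}\{p_i\}$. This point satisfies the inequalities because $E(v_i)=p_i$.

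After squaring, each inequality is quadratic in $u$, and the coefficient of $\|u\|^2$ is $1-q^2(1-s)^2\ge0$. This proves convexity. ∎

The next lemma is the analogue of Minty's lemma. Its proof also explains the trial points used in the algorithm.

**Lemma 2.4** *Under Assumption (B), the fixed point $x^*$ of $\Phi$ solves $QE(f,K)$.*

*Proof.* Let $y\in K(x^*)$. For $s\in(0,1)$, the contraction principle gives $z_s\in X$ with

$$z_s=(1-s)\Phi(z_s)+sy,$$

and $(1-q_*)\|z_s-x^*\|\le s\|y-x^*\|$. Take $\lambda$ as in (1) for the bounded set $\{z_s\}$, and let $\Lambda\ge\lambda$.

The convex function $f(z_s,\cdot)+\Lambda\langle e(z_s),\cdot-z_s\rangle$ vanishes at $z_s$ and is nonpositive at $\Phi(z_s)$. It is therefore nonnegative at $y$. By Lemma 2.1,

$$\Lambda\rho(z_s)\le f(z_s,y)+\Lambda\, d(y,K(z_s)).$$

Letting $s\to0$ gives $\Lambda\limsup\rho(z_s)\le f(x^*,y)$. Thus $f(x^*,y)\ge0$. Since $\Lambda$ can be arbitrarily large, $\rho(z_s)\to0$, and $x^*\in K(x^*)$ by (B3). ∎

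**Proposition 2.5** *Condition (B4) holds in each of the following cases. In (b)–(e), $f(x,y)=\langle F(x),y-x\rangle$ with $F$ continuous.*

(a) *There is $x^*\in X$ with $f(x,x^*)\le0$ and $\|Tx-x^*\|\le\|x-x^*\|$ for all $x\in X$.*

(b) *For some $\gamma>0$, the map $x\mapsto P_{K(x)}(x-\gamma F(x))$ is a contraction.*

(c) *$F$ is monotone, and there is a contraction $S$ such that, for each $x$, the point $S(x)$ solves the variational inequality for $F$ on $K(x)$.*

(d) *$K(x)=m(x)+C$ with $m$ a contraction, and some solution $x^*$ satisfies $\langle F(x)-F(x^*),g(x)-g(x^*)\rangle\ge0$ on $X$, where $g=I-m$.*

(e) *$K(x)=X=\mathbb R^n$, $F$ is $L$-Lipschitz, and there are $x^*$ and $0\le\tau<1/L$ with $\langle F(x),x-x^*\rangle\ge-\tau\|F(x)\|^2$ for all $x$.*

*In particular, Assumption (A) of [1] implies Assumption (B).*

*Proof.* (a) Expanding the squared norms gives $\langle x-Tx,x^*-x\rangle\le-\rho(x)^2/2$. So $\Phi\equiv x^*$ satisfies (1) with $\lambda=0$. Under (A), this applies to any $x^*\in S_*$, and (B3) follows from the continuity of $T$.

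In (b)–(d) we choose a contraction with $\Phi(x)\in K(x)$. By Lemma 2.1, it then suffices to show that $f(x,\Phi(x))\le\lambda\rho(x)$ on bounded sets.

(b) Let $\Phi$ be the given map. The projection inequality yields

$$\gamma\langle F(x),\Phi(x)-Tx\rangle\le\langle x-\Phi(x),\Phi(x)-Tx\rangle\le\rho(x)^2/4.$$

Hence $f(x,\Phi(x))\le(\|F(x)\|+\rho(x)/(4\gamma))\rho(x)$. The first factor is bounded on bounded sets, since $\rho(x)\le\|x-\Phi(x)\|$.

(c) With $\Phi=S$,

$$f(x,S(x))\le\langle F(S(x)),S(x)-Tx\rangle+\langle F(S(x)),Tx-x\rangle\le\|F(S(x))\|\,\rho(x).$$

(d) Take $\Phi(x)=m(x)+g(x^*)$, and put $c=Tx-m(x)\in C$. Since $x^*$ is a solution, $\langle F(x^*),g(x^*)-c\rangle\le0$. Therefore

$$f(x,\Phi(x))\le\langle F(x^*),g(x^*)-g(x)\rangle\le\langle F(x^*),c-g(x)\rangle\le\|F(x^*)\|\,\rho(x).$$

(e) Take $\Phi(x)=x^*-\tau F(x)$. ∎

Cases (b) and (c) are the contraction mechanisms of [10] and [11]. Case (d) is a one-point version of the monotonicity of a pair [12], and (e) is the weak Minty condition in the range treated in [8].

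Condition (B4) is preserved when $f(x,y)$ is multiplied by any continuous nonnegative function of $x$. This operation generally destroys monotonicity and Lipschitz continuity.

## 3 A Convergent Algorithm

The algorithm keeps a list of *nodes* $v_1,\dots,v_N$ and computes guesses $p_i$ for the unknown values $\Phi(v_i)$. It is organized in *runs*, each with its own trial values of the constants.

**Algorithm 1**

**Step 0** Choose $a\in X$. Choose a sequence $\{(\mu_k,\alpha_k)\}$ in $\{1,2,3,\dots\}\times\{\frac12,\frac14,\frac18,\dots\}$ that takes every value of this set infinitely often. Set $k=0$ and $j=0$.

**Step 1** Start a new run: set $j:=j+1$, and

$$q=1-1/j,\qquad\lambda=j-1,\qquad R=\mu_j,\qquad N=1,\qquad v_1=a.$$

**Step 2** Consider the constraints

$$p_i\in H_\lambda(v_i)\cap B(a,R),\qquad\|p_i-p_l\|\le q\|v_i-v_l\|\qquad(1\le i,l\le N).\tag{2}$$

If they are inconsistent, go to Step 1. Otherwise let $(p_1^k,\dots,p_N^k)$ minimize $\sum_{i=1}^N2^{-i}\|p_i-a\|^2$ subject to (2).

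**Step 3** Find $x^k\in\operatorname{conv}\{p_i^k\}$ such that

$$\|x^k-p_i^k\|\le q\|x^k-v_i\|\qquad(1\le i\le N).\tag{3}$$

**Step 4** Let $I_k$ be the set of iterations $i<k$ of the current run with $(\mu_i,\alpha_i)=(\mu_k,\alpha_k)$. Put $\pi_k(y)=\max_{i\in I_k}\langle e(z^i),y-z^i\rangle$, with $\pi_k=0$ if $I_k=\emptyset$. Compute

$$y^k=\arg\min_{y\in K(x^k)}\Big\{f(x^k,y)+\tfrac12\|y-x^k\|^2+(\lambda+\mu_k)\pi_k(y)\Big\}.$$

**Step 5** Put $s_k=\alpha_k/(1+\|y^k-a\|)$. Find $u^k\in\operatorname{conv}\{p_i^k\}$ such that the point $z^k=(1-s_k)u^k+s_ky^k$ satisfies

$$\|u^k-p_i^k\|\le q\|z^k-v_i\|\qquad(1\le i\le N).\tag{4}$$

Set $v_{N+1}=x^k$, $v_{N+2}=z^k$, $N:=N+2$ and $k:=k+1$. Go to Step 2.

**Remark 1** In the first run $q=0$, so all the $p_i^k$ coincide. Then $x^k$ is the projection of $a$ onto an intersection of cuts, and $z^k=(1-s_k)x^k+s_ky^k$, as in the usual methods.

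No line search is used. The line search in [1] need not terminate when $x^k\notin K(x^k)$, as the case $f\equiv0$ shows. None of our proofs relies on results of [1].

Until Theorem 3.5, Assumption (B) is in force. We first check that the algorithm is well defined.

**Proposition 3.1** *Algorithm 1 generates an infinite sequence $\{x^k\}$, and its subproblems are convex. The nodes of each run lie in $X\cap B(a,R+1)$. There are only finitely many runs.*

*Proof.* The set defined by (2) is compact and convex. It contains $p_1=a$ when $N=1$, so every run completes at least one iteration. Steps 3 and 5 are covered by Lemma 2.3. The objective in Step 4 is continuous and strongly convex, and it is coercive by Lemma 2.2.

We have $x^k,u^k\in X\cap B(a,R)$. Hence $z^k\in X$ and $\|z^k-a\|\le R+s_k\|y^k-a\|\le R+1$.

Choose a positive integer $R_*$ with

$$q_*(R_*+1)+\|\Phi(a)-a\|\le R_*.$$

Then $\Phi$ maps $D=X\cap B(a,R_*+1)$ into $B(a,R_*)$. Let $\lambda_*$ satisfy (1) for this $D$. There is an index $j$ with $\mu_j=R_*$, $1-1/j\ge q_*$ and $j-1\ge\lambda_*$. If run $j$ is reached, then $p_i=\Phi(v_i)$ always satisfies (2), so this run never ends. ∎

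From now on we consider the last run, so that $q$, $\lambda$ and $R$ are fixed. Its nodes form a bounded set $V=\{v_1,v_2,\dots\}$. The constants of this run need not be valid for $\Phi$, and the next three propositions do not use $\Phi$.

**Proposition 3.2** *There is a $q$-Lipschitz map $\Psi:V\to X$ such that $\Psi(v)\in H_\lambda(v)$ for all $v\in V$, and $p_i^k\to\Psi(v_i)$ for each $i$ as $k\to\infty$.*

*Proof.* Consider the Hilbert space of sequences $p=(p_i)_{i\ge1}$ in $\mathbb R^n$ with $|p|^2=\sum_i2^{-i}\|p_i\|^2<\infty$. Let $C_k$ be the set of sequences whose first $N$ coordinates satisfy (2) at iteration $k$. These sets are closed, convex and nested.

Complete $p^k$ by putting $p_i^k=a$ for $i>N$. Then $p^k$ is the projection of $\mathbf a=(a,a,\dots)$ onto $C_k$, and $|p^k-\mathbf a|\le R$. For $l>k$ we have $p^l\in C_k$, whence

$$|p^l-p^k|^2\le|p^l-\mathbf a|^2-|p^k-\mathbf a|^2.$$

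So $\{|p^k-\mathbf a|\}$ is nondecreasing and bounded, and $\{p^k\}$ is a Cauchy sequence. Its limit $p$ lies in every $C_k$. By (2), the formula $\Psi(v_i)=p_i$ defines a map with the stated properties, even if some nodes are repeated. ∎

**Proposition 3.3** *The following properties hold:*

(i) $\|x^k-\Psi(x^k)\|\to0$ *and* $\|u^k-\Psi(z^k)\|\to0$.

(ii) *The sequence $\{x^k\}$ converges to some $\bar x\in X$. Moreover, $z^k\to\bar x$ along every subsequence on which $\alpha_k\to0$.*

*Proof.* (i) Let $\varepsilon>0$. Since $V$ is bounded, there is $N_0$ such that every node lies within $\varepsilon$ of one of $v_1,\dots,v_{N_0}$. For large $k$, these nodes are already present and $\|p_i^k-\Psi(v_i)\|\le\varepsilon$ for all $i\le N_0$. Choose $i\le N_0$ with $\|z^k-v_i\|\le\varepsilon$. By (4),

$$\|u^k-\Psi(z^k)\|\le\|u^k-p_i^k\|+\|p_i^k-\Psi(v_i)\|+\|\Psi(v_i)-\Psi(z^k)\|\le3\varepsilon.$$

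The same argument with (3) gives $\|x^k-\Psi(x^k)\|\le3\varepsilon$.

(ii) Since $q<1$, for every $\eta>0$ we have

$$\inf\big\{\|v-v'\|-\|\Psi(v)-\Psi(v')\|\ \big|\ v,v'\in V,\ \|v-v'\|\ge\eta\big\}>0.\tag{5}$$

On the other hand,

$$\|v-v'\|-\|\Psi(v)-\Psi(v')\|\le\|v-\Psi(v)\|+\|v'-\Psi(v')\|.\tag{6}$$

By (i), (5) and (6), $\{x^k\}$ is a Cauchy sequence.

Since $R\ge1$, we have $\|z^k-u^k\|\le s_k(\|y^k-a\|+R)\le\alpha_kR$. Along a subsequence with $\alpha_k\to0$, part (i) therefore gives $\|z^k-\Psi(z^k)\|\to0$. Then (5) and (6) give $\|z^k-x^k\|\to0$ along that subsequence. ∎

It remains to identify $\bar x$. One inequality will give both feasibility and optimality. Put

$$\bar\rho=\lim_{\eta\downarrow0}\ \inf\{\rho(z)\mid z\in X\cap B(\bar x,\eta)\}.$$

**Proposition 3.4** *For every $y\in K(\bar x)$ and every positive integer $\mu$,*

$$(\lambda+\mu)\,\bar\rho\le f(\bar x,y)+\tfrac12\|y-\bar x\|^2.\tag{7}$$

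*Proof.* Put $\Lambda=\lambda+\mu$ and $\tilde y^k=P_{K(x^k)}y$. By (B2), $\tilde y^k\to y$. Whenever $\mu_k=\mu$, Step 4 gives

$$f(x^k,y^k)+\tfrac12\|y^k-x^k\|^2+\Lambda\pi_k(y^k)\le f(x^k,\tilde y^k)+\tfrac12\|\tilde y^k-x^k\|^2+\Lambda\pi_k(\tilde y^k).\tag{8}$$

Each $\pi_k$ is 1-Lipschitz, and $\{x^k\}$ and $\{\tilde y^k\}$ converge. By (8) and Lemma 2.2, there is a constant $C$ with

$$\tfrac12\|y^k-x^k\|^2\le C(1+\|y^k-x^k\|)\quad\text{whenever }\mu_k=\mu.$$

Hence all these $y^k$ lie in a compact set $Y\subseteq X$.

For $\alpha\in\{\frac12,\frac14,\dots\}$, let $I(\alpha)$ be the infinite set of iterations of the last run with $(\mu_k,\alpha_k)=(\mu,\alpha)$. Define

$$\eta(\alpha)=\sup_{k\in I(\alpha)}\|z^k-\bar x\|,\qquad\beta(\alpha)=\sup_{k\in I(\alpha)}\langle e(z^k),y-z^k\rangle.$$

The sets $I(\alpha)$ are disjoint, so $\min I(\alpha)\to\infty$ as $\alpha\to0$. Proposition 3.3(ii) then shows that $\eta(\alpha)\to0$. By Lemma 2.1 and (B2),

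$$\limsup_{\alpha\to0}\beta(\alpha)\le-\bar\rho.\tag{9}$$

Now fix $\alpha$. Choose $k_1<k_2<\cdots$ in $I(\alpha)$ along which $y^k$, $z^k$, $u^k$ and $e(z^k)$ converge, with limits $\hat y$, $\hat z$, $\hat u$ and $\hat e$. Then

$$\hat z=(1-\hat s)\hat u+\hat s\hat y,\qquad\hat s=\frac{\alpha}{1+\|\hat y-a\|}\in(0,1).$$

The function $h(p)=f(\hat z,p)+\Lambda\langle\hat e,p-\hat z\rangle$ is convex on $X$ and vanishes at $\hat z$. We have $\Psi(z^k)\in H_\lambda(z^k)\subseteq H_\Lambda(z^k)$, and $\Psi(z^{k_l})\to\hat u$ by Proposition 3.3(i). Hence $h(\hat u)\le0$. Convexity now gives $h(\hat y)\ge0$, that is,

$$\Lambda\langle\hat e,\hat y-\hat z\rangle\ge-f(\hat z,\hat y).\tag{10}$$

For $l\ge2$ we have $k_{l-1}\in I_{k_l}\subseteq I(\alpha)$. Consequently

$$\pi_{k_l}(y^{k_l})\ge\langle e(z^{k_{l-1}}),y^{k_l}-z^{k_{l-1}}\rangle\longrightarrow\langle\hat e,\hat y-\hat z\rangle$$

and

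$$\pi_{k_l}(\tilde y^{k_l})\le\beta(\alpha)+\|\tilde y^{k_l}-y\|.$$

Drop the square on the left of (8), pass to the limit along $\{k_l\}$, and use (10). This gives

$$f(\bar x,\hat y)-f(\hat z,\hat y)\le f(\bar x,y)+\tfrac12\|y-\bar x\|^2+\Lambda\beta(\alpha).$$

Here $\hat y\in Y$ and $\|\hat z-\bar x\|\le\eta(\alpha)$. Since $f$ is uniformly continuous on compact sets, the left side tends to zero as $\alpha\to0$. Together with (9), this proves (7). ∎

We can now state the main result.

**Theorem 3.5** *Under Assumption (B), the whole sequence $\{x^k\}$ generated by Algorithm 1 converges to a solution of $QE(f,K)$. This holds in particular under Assumption (A) of [1].*

*Proof.* By Proposition 3.3, $x^k\to\bar x$. Since $K(\bar x)\neq\emptyset$ and $\mu$ is arbitrary in (7), we have $\bar\rho=0$. Thus $\bar x\in K(\bar x)$ by (B3).

Let $y\in K(\bar x)$ and $t\in(0,1)$. Applying (7) to $\bar x+t(y-\bar x)$ and using convexity, we get

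$$0\le t f(\bar x,y)+\tfrac12t^2\|y-\bar x\|^2.$$

Dividing by $t$ and letting $t\to0$ gives $f(\bar x,y)\ge0$. The last assertion follows from Proposition 2.5. ∎

**Remark 2** The bound $q_*<1$ cannot be relaxed to $q_*\le1$. The identity is a moving Minty point of every problem, including the unsolvable problem with $K(x)=X=\mathbb R$ and $f(x,y)=y-x$.

On a compact set, however, a strict decrease of distances suffices, with no uniform factor. To exploit it, we reward strictness in Step 2. For $p$ satisfying (2) with $q=1$, and for $m\ge1$, let $g_{N,m}(p)$ be the minimum of $1$ and of the numbers

$$\|v_i-v_l\|-\|p_i-p_l\|\qquad\text{with }i,l\le N\text{ and }\|v_i-v_l\|\ge1/m.$$

This function is concave and nonnegative. Hence

$$J_N(p)=\sum_{i=1}^N2^{-i}\|p_i-a\|^2-\sum_{m=1}^\infty2^{-m}\sqrt{g_{N,m}(p)}$$

is continuous and strictly convex. The series reduces to a finite sum, because $g_{N,m}$ does not depend on $m$ for large $m$.

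**Theorem 3.6** *Let $X$ be compact and assume (B1)–(B3). Let $\lambda\ge0$ be given. Suppose that some map $\Phi:X\to X$ satisfies $\Phi(x)\in H_\lambda(x)$ on $X$ and*

$$\|\Phi(x)-\Phi(x')\|<\|x-x'\|\quad\text{for all }x\ne x'.$$

*Perform a single run of Algorithm 1 with this $\lambda$, with $q=1$ and $R=\max\{1,\operatorname{diam}X\}$, and with the objective $J_N$ in Step 2. Then the whole sequence $\{x^k\}$ converges to a solution of $QE(f,K)$.*

*Proof.* The sequence $p^*=(\Phi(v_i))_{i\ge1}$ always satisfies (2), so the run never ends. Lemma 2.3 applies with $q=1$. In Propositions 3.3 and 3.4, the inequality $q<1$ was used only to obtain (5). It is therefore enough to prove the conclusion of Proposition 3.2 together with (5).

Let $C_\infty\subseteq X^{\mathbb N}$ be the set of sequences satisfying (2) for every $N$, and put $g_m=\inf_Ng_{N,m}$. On $C_\infty$, the functions $J_N$ increase to the finite, strictly convex function

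$$J(p)=\sum_{i\ge1}2^{-i}\|p_i-a\|^2-\sum_{m\ge1}2^{-m}\sqrt{g_m(p)}.$$

Complete $p^k$ with the value $a$, and let $N_k$ be the number of nodes at iteration $k$. Let $p$ be a limit point of $\{p^k\}$ in the compact metrizable space $X^{\mathbb N}$. Then $p\in C_\infty$. For $p'\in C_\infty$ and $N\le N_k$,

$$J_N(p^k)\le J_{N_k}(p^k)\le J_{N_k}(p')\le J(p').$$

Passing to the limit in $k$ along a subsequence, and then in $N$, shows that $p$ minimizes $J$ on $C_\infty$. The minimizer is unique, so $p^k\to p$ coordinatewise. Put $\Psi(v_i)=p_i$.

By compactness of $X$, $g_m(p^*)>0$ for every $m$. Suppose that $g_m(p)=0$ for some $m$, and put $p(t)=(1-t)p+tp^*$. Concavity gives $g_m(p(t))\ge t\,g_m(p^*)$. The sum of all the other terms of $J$ is convex and finite. Hence, for some constant $C$,

$$J(p(t))-J(p)\le Ct-2^{-m}\sqrt{t\,g_m(p^*)}.$$

The right side is negative for small $t>0$, which contradicts minimality. So $g_m(p)>0$ for all $m$, and this is (5). ∎

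## 4 A Complexity Bound and an Example

Theorems 3.5 and 3.6 give no rate. When the moving Minty point is affine, the same kind of trial point produces deep cuts in the space of its coefficients. We use these cuts in the ellipsoid method, following the approach of [6] for constant Minty points.

Call $x\in X$ an *$\varepsilon$-solution* if $\rho(x)\le\varepsilon$ and $f(x,y)\ge-\varepsilon$ for all $y\in K(x)$. We count iterations and assume that the auxiliary convex problems and fixed points of contractions are computed exactly.

**Theorem 4.1** *Assume (B1), and let $R,L,\lambda\ge1$ and $q\in[0,1)$ be given. Suppose that:*

- *$X\subseteq B(0,R)$;*
- *$f$ is $L$-Lipschitz in each argument, and $K$ is $L$-Lipschitz for the Hausdorff distance;*
- *some unknown affine map $\Phi$, whose linear part has operator norm at most $q$, satisfies $\Phi(x)\in H_\lambda(x)$ on $X$.*

*Then, for $\varepsilon\in(0,1]$, an $\varepsilon$-solution can be found in*

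$$O\Big(n^4\log\frac{2n\lambda LR}{(1-q)\varepsilon}\Big)$$

*iterations, each of which uses $K(x)$ and $f(x,\cdot)$ at no more than two points $x$.*

*Proof.* For $\theta=(A,b)$ in the Euclidean space of dimension $\nu=n(n+1)$, put $\Phi_\theta(x)=Ax+Rb$. Write $\Phi=\Phi_{\theta^*}$. Since $\Phi(X)\subseteq X$, we have $\|\theta^*\|\le\sqrt n+2$. Set

$$M=L+\lambda,\qquad s=\frac{(1-q)\varepsilon}{24\lambda LR},\qquad r=\frac{s\varepsilon}{4MR}\le\frac{1-q}2.$$

We show that, given $\theta$, one can find either an $\varepsilon$-solution or a half-space that contains $B(\theta^*,r)$ and has $\theta$ on its boundary.

If the operator norm of $A$ exceeds $(1+q)/2$, a subgradient of that norm gives the half-space.

Otherwise $\Psi=P_X\circ\Phi_\theta$ is a contraction with constant $(1+q)/2$. Let $x$ be its fixed point, and let $y$ minimize $f(x,\cdot)$ on $K(x)$. Stop if $x$ is an $\varepsilon$-solution. If it is not, solve $z=(1-s)\Psi(z)+sy$. Then

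$$\|z-x\|\le\frac{4sR}{1-q}=\frac{\varepsilon}{6\lambda L}=:\eta,\qquad d(y,K(z))\le L\eta,\qquad\rho(z)\ge\rho(x)-2L\eta.$$

There are two cases, and in each we apply Lemma 2.1.

*Case 1:* $\rho(x)>\varepsilon$. Put $h(p)=\langle e(z),p-z\rangle$. Then $h(y)\le3L\eta-\varepsilon\le-\varepsilon/2$.

*Case 2:* $f(x,y)<-\varepsilon$. Put $h(p)=f(z,p)+\lambda\langle e(z),p-z\rangle$. Then $h(y)\le-\varepsilon+(1+\lambda)L\eta\le-\varepsilon/2$.

In both cases $h$ is convex and $M$-Lipschitz on $X$, with $h(z)=0$ and $h(\Phi(z))\le0$. Convexity gives $h(\Psi(z))\ge s\varepsilon/2$. The function

$$G(\theta')=\min_{p\in X}\{h(p)+M\|p-\Phi_{\theta'}(z)\|\}$$

is convex and $2MR$-Lipschitz, and $G(\theta^*)\le0$. For $p\in X$ we have $\|p-\Phi_\theta(z)\|\ge\|p-\Psi(z)\|$, so

$$G(\theta)\ge h(\Psi(z))\ge s\varepsilon/2.$$

Thus $G\le G(\theta)$ on $B(\theta^*,r)$, and $\theta$ does not minimize $G$. Any subgradient of $G$ at $\theta$ gives the required half-space.

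Start the central-cut ellipsoid method from $B(0,\sqrt n+3)$. Each cut multiplies the volume by at most $\exp(-1/(2\nu))$ [18, Chapter 3], and every ellipsoid contains $B(\theta^*,r)$. Hence there are at most $2\nu^2\ln((\sqrt n+3)/r)$ cuts. ∎

We close with an example for Theorem 3.5 in which both main hypotheses of [1] fail. Let $X=\mathbb R^2$, let $b:\mathbb R^2\to\mathbb R$ be any continuous function, and put $w(x)=x_2-\frac12\sin x_1$. Define

$$K(x)=\{y\mid y_2\ge\tfrac12\sin x_1\},\qquad F(x)=\big(x_1-b(x)w(x),\ 1+b(x)x_1\big),$$

and $f(x,y)=\langle F(x),y-x\rangle$. Conditions (B1)–(B3) hold, and $\rho=\max\{0,-w\}$.

The contraction $\Phi(x)=(0,\frac12\sin x_1)$ satisfies $\Phi(x)\in K(x)$ and

$$f(x,\Phi(x))=-x_1^2-w(x)\le\rho(x).$$

So (B4) holds with $\lambda=1$. Any solution satisfies $w(x)\ge0$ and $f(x,\Phi(x))\ge0$, so the origin is the only solution. Algorithm 1 therefore converges to the origin for every choice of $b$. On the other hand:

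- The set $Fix(K)=\{w\ge0\}$ is not convex, so $T$ is neither nonexpansive nor quasi-nonexpansive.
- The constraint is active, since $F(0)=(0,1)$. By Minty's lemma, a point of $S_*$ would be a solution at which $F$ vanishes. Hence $S_*=\emptyset$.
- No constant map satisfies (B4). By Lemma 2.4 its value would be $0$. But for small $t>0$, the point $x_t=(-t,-t/4)$ lies in $Fix(K)$ and $f(x_t,0)=t/4+o(t)>0$.
- For $b=-2w$, the points $x=(1,\frac12\sin1)$ and $x'=x+(0,1)$ satisfy $f(x,x')=f(x',x)=1$. So $f$ is not even quasimonotone on $Fix(K)$.

## 5 Conclusions

In finite dimension, the $\star$-nonexpansiveness of the constraint mapping and the existence of a fixed point solving the Minty problem can both be replaced by the existence of a contractive moving Minty point. Under (B1)–(B3), one algorithm then converges on the nonmonotone problems of [1], on contractive quasi-variational inequalities, and on problems such as the example above, whose feasible set is nonconvex and whose constraint is active.

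The results are theoretical, and no numerical experiments are reported. As in [1], the subproblems grow with the iteration counter, and here the number of their variables grows as well. The proofs use compactness and do not cover the infinite dimensional setting of [9]. We do not know whether a bound like that of Theorem 4.1 holds for nonlinear contractions.
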